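# A short proof of the oracle inequalities for variational approximations of Gibbs posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier, Ridgway and Chopin proved oracle inequalities for variational approximations of Gibbs posteriors, under a Hoeffding or a Bernstein assumption. The usual proof establishes two opposite PAC-Bayesian bounds and then combines them. We show that neither bound is needed. One application of Jensen's inequality compares the approximation with any competitor, sample by sample, and one application of Markov's inequality concludes. The same argument covers both assumptions, and both the Gibbs posterior and its approximation. It gives $\log(1/\varepsilon)$ in place of $\log(2/\varepsilon)$, which cannot be improved under the Hoeffding assumption. We also show that the Bernstein assumption must be read as it is used in the original proof, since its displayed form is too weak.

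## 1 Introduction

Given a prior $\pi$ and an empirical risk $r_n$, the Gibbs posterior is the distribution
$$\hat\rho_\lambda(\mathrm d\theta)\propto \exp[-\lambda r_n(\theta)]\,\pi(\mathrm d\theta).$$
Its variational approximation $\tilde\rho_\lambda$ is the closest member of a tractable family $\mathcal F$, in Kullback-Leibler divergence. The main results of Alquier, Ridgway and Chopin (2016), henceforth ARC, are their Theorems 4.2 and 4.3. They bound the risk of $\tilde\rho_\lambda$ by the best trade-off between risk and complexity within $\mathcal F$.

ARC follow the approach of Catoni (2007). The Donsker-Varadhan formula and Markov's inequality give a uniform bound on the risk in terms of the empirical risk. A second use of both gives the reverse bound. A union bound joins the two, and the optimality of the estimator links them. This two-bound scheme is also that of the tutorial of Alquier (2024, Theorem 4.2), of Steffen and Trabs (2022, Proposition 7), and of Wang and Yang (2026). The most economical version we know uses the calculus of Grünwald, Pérez-Ortiz and Mhammedi (2023). It keeps both bounds but joins them by Hölder's inequality, which already removes the $\log 2$ (see their Remark 10).

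Our proof has no intermediate bounds to join. A fair coin chooses between the estimator and its competitor, and Jensen's inequality is applied once to the outcome. Write $\rho(u)=\int u\,\mathrm d\rho$. Let $R$ be the risk, let $h=\lambda(R-r_n)$, and let $p,q$ be the densities of $\tilde\rho_\lambda$ and of $\rho\in\mathcal F$ with respect to $\pi$. Then
$$
\begin{aligned}
2\log\pi(\cosh h)&\ge 2\log\left\{\tfrac12\tilde\rho_\lambda(e^{h}/p)+\tfrac12\rho(e^{-h}/q)\right\}\\
&\ge \tilde\rho_\lambda(h-\log p)-\rho(h+\log q) &&\text{(Jensen)}\\
&\ge \lambda\tilde\rho_\lambda(R)-\lambda\rho(R)-2\mathcal K(\rho,\pi) &&\text{(definition of }\tilde\rho_\lambda).
\end{aligned}
$$
The Hoeffding assumption bounds the expectation of $\pi(\cosh h)$, so Markov's inequality gives the oracle inequality. Apart from integrability, which we check in the Appendix, this is the whole argument. The Bernstein case only changes the two exponents.

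The tools are classical. Changing measure and then applying Jensen's inequality is the standard way to prove the easy half of the Donsker-Varadhan formula. The idea of proving a deterministic inequality first, and then applying Markov's inequality to an integral against the prior, is used by Bégin et al. (2016). Germain et al. (2016) reprove ARC's empirical bound in that way. Catoni (2007) compares two posteriors in one inequality by taking their *product*. Here a product would give the product of two random integrals, whose expectation the assumptions do not control. The coin gives their *average*, for which linearity of expectation suffices.

Section 2 sets out the framework, and Section 3 states the deterministic comparison. Section 4 states the theorems, numbered as in ARC. Section 5 gives two examples that delimit them. The proofs are in the Appendix and rely on no PAC-Bayesian result.

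## 2 PAC-Bayesian framework

The symbol $\mathbb E$ denotes expectation over a sample $(X_1,Y_1),\dots,(X_n,Y_n)$, whose terms need not be independent. Let $\mathcal M_+^1(\Theta)$ be the set of probability measures on a measurable space $\Theta$, and fix a prior $\pi$ in it. The risk $R:\Theta\to\mathbb R$ is measurable and attains its minimum $\overline R$ at some $\overline\theta$. The empirical risk $r_n$ is a real, jointly measurable function of the sample and of $\theta$. We put
$$\Delta=R-\overline R,\qquad \Delta_n=r_n-r_n(\overline\theta).$$
Throughout, $\lambda>0$ and $\varepsilon\in(0,1)$ are fixed.

**Definition 2.1.** The pseudo-posterior and, for $\beta>0$, its theoretical counterpart are given by
$$\frac{\mathrm d\hat\rho_\lambda}{\mathrm d\pi}=\frac{e^{-\lambda r_n}}{Z},\qquad \frac{\mathrm d\pi_\beta}{\mathrm d\pi}=\frac{e^{-\beta R}}{\pi(e^{-\beta R})},$$
where $Z=\pi(e^{-\lambda r_n})$ is taken to be finite, so that $\hat\rho_\lambda$ exists.

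**Definition 2.2.** The Hoeffding assumption holds with $f=f(\lambda,n)$ if, for both signs,
$$\mathbb E\,\pi\big(e^{\pm\lambda(R-r_n)}\big)\le e^{f}.\tag{1}$$

**Definition 2.3.** The Bernstein assumption holds with $g=g(\lambda,n)$ if, for both signs,
$$\mathbb E\,\pi\big(e^{\pm\lambda(\Delta-\Delta_n)-g\Delta}\big)\le 1.\tag{2}$$

By Tonelli's theorem, the order of $\mathbb E$ and $\pi$ is immaterial. In particular, (1) is ARC's Hoeffding assumption, and (2) follows from the usual pointwise condition
$$\mathbb E\,e^{\pm\lambda[\Delta(\theta)-\Delta_n(\theta)]}\le e^{g\Delta(\theta)}\quad\text{for all }\theta\in\Theta.$$

**Remark 2.1.** ARC's Definition 2.4 quantifies over all $\theta$, but its display integrates each side separately:
$$\mathbb E\,\pi\big(e^{\pm\lambda(\Delta-\Delta_n)}\big)\le \pi\big(e^{g\Delta}\big).\tag{3}$$
Their proof of Theorem 4.3 uses (2) for one sign and the pointwise condition for the other. Their Lemmas 5.2 and 7.2, which check the assumption in applications, argue pointwise. So (2) asks for no more than their proof does. Under (3) alone the theorem is false, as Proposition 5.2 shows.

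## 3 Variational approximations of the pseudo-posterior

Let $\mathcal K(\mu,\nu)=\mu(\log\frac{\mathrm d\mu}{\mathrm d\nu})$ if $\mu\ll\nu$, and $\mathcal K(\mu,\nu)=+\infty$ otherwise.

**Definition 3.1.** For $\mathcal F\subset\mathcal M_+^1(\Theta)$, we write $\tilde\rho_\lambda$ for any minimiser of $\mathcal K(\cdot,\hat\rho_\lambda)$ over $\mathcal F$.

The choice $\mathcal F=\mathcal M_+^1(\Theta)$ gives $\tilde\rho_\lambda=\hat\rho_\lambda$, so the Gibbs posterior needs no separate treatment. All the oracle inequalities come from the next statement, which holds for each fixed sample.

**Lemma 3.1.** *Let $A,B:\Theta\to\mathbb R$ be measurable and bounded below, and put*
$$W=\tfrac12\,\pi\big(e^{A-\lambda r_n}+e^{\lambda r_n-B}\big).$$
*Then, for every family $\mathcal F$ and every $\rho\in\mathcal F$,*
$$\tilde\rho_\lambda(A)\le\rho(B)+2\mathcal K(\rho,\pi)+2\log W.$$

**Remark 3.1.** Exact minimisation is not essential. If $\mathcal K(\mu,\hat\rho_\lambda)\le\inf_{\rho\in\mathcal F}\mathcal K(\rho,\hat\rho_\lambda)+\eta$, the same proof bounds $\mu(A)$ by the right-hand side plus $\eta$.

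## 4 General results

### 4.1 Bounds under the Hoeffding assumption

#### 4.1.1 Empirical bounds

The oracle inequalities do not depend on the following bound. We include it so that all of ARC's general results are covered, and we claim nothing new for it.

**Theorem 4.1.** *Under (1), with probability at least $1-\varepsilon$, every $\rho$ with $\mathcal K(\rho,\pi)<\infty$ satisfies*
$$\rho(R)\le\rho(r_n)+\frac{f+\mathcal K(\rho,\pi)+\log(1/\varepsilon)}{\lambda}.$$

#### 4.1.2 Oracle-type inequalities

**Theorem 4.2.** *Assume (1), and for $\mathcal A\subset\mathcal M_+^1(\Theta)$ put*
$$\mathcal B_\lambda(\mathcal A)=\inf_{\rho\in\mathcal A}\left\{\rho(R)+2\,\frac{f+\mathcal K(\rho,\pi)+\log(1/\varepsilon)}{\lambda}\right\}.$$
*On one event of probability at least $1-\varepsilon$,*
$$\hat\rho_\lambda(R)\le\mathcal B_\lambda(\mathcal M_+^1(\Theta))\qquad\text{and}\qquad\tilde\rho_\lambda(R)\le\mathcal B_\lambda(\mathcal F).$$
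*The two bounds are related by*
$$\mathcal B_\lambda(\mathcal F)=\mathcal B_\lambda(\mathcal M_+^1(\Theta))+\frac2\lambda\inf_{\rho\in\mathcal F}\mathcal K(\rho,\pi_{\lambda/2}).$$

### 4.2 Bounds under the Bernstein assumption

**Theorem 4.3.** *Assume (2) with $|g|<\lambda$, and put*
$$\overline{\mathcal B}_\lambda(\mathcal A)=\frac1{\lambda-g}\inf_{\rho\in\mathcal A}\Big\{(\lambda+g)\rho(\Delta)+2\mathcal K(\rho,\pi)+2\log(1/\varepsilon)\Big\}.$$
*On one event of probability at least $1-\varepsilon$,*
$$\hat\rho_\lambda(R)-\overline R\le\overline{\mathcal B}_\lambda(\mathcal M_+^1(\Theta))\qquad\text{and}\qquad\tilde\rho_\lambda(R)-\overline R\le\overline{\mathcal B}_\lambda(\mathcal F).$$
*The two bounds are related by*
$$\overline{\mathcal B}_\lambda(\mathcal F)=\overline{\mathcal B}_\lambda(\mathcal M_+^1(\Theta))+\frac2{\lambda-g}\inf_{\rho\in\mathcal F}\mathcal K(\rho,\pi_{(\lambda+g)/2}).$$

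ARC assume $\lambda-g>0$, and $\lambda+g>0$ is implicit in their use of $\pi_{(\lambda+g)/2}$. Their versions of Theorems 4.2 and 4.3 have $\log(2/\varepsilon)$ in place of $\log(1/\varepsilon)$. That change enlarges the bounds and preserves the identities, so their statements follow.

## 5 Application to finite sets of predictors

An example with two predictors shows that no constant can be gained in the confidence term of Theorem 4.2.

**Proposition 5.1.** *For any $\varepsilon\in(0,1/2)$ and $c\in(0,1)$, Theorem 4.2 becomes false if $\log(1/\varepsilon)$ is replaced by $\log(c/\varepsilon)$.*

An example with three predictors justifies Definition 2.3. In (3), one very poor predictor can inflate the right-hand side and hide the fluctuations of the others.

**Proposition 5.2.** *Theorem 4.3 becomes false if (2) is replaced by (3), even for a bounded loss and with $\log(2/\varepsilon)$ in the bound.*

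A weaker conclusion does hold under (3). That condition is (1) for the pair $(\Delta,\Delta_n)$ with $f=\log\pi(e^{g\Delta})$, so Theorem 4.2 applies with this $f$.

## 6 Discussion

The table lists the steps that lead from the moment assumption to an oracle inequality. Every route also uses the optimality of the estimator.

| Route | Change of measure | Joining step | Markov's inequality |
|---|---|---|---|
| ARC; Alquier (2024) | Donsker-Varadhan, twice | Union bound | Twice |
| With the calculus of Grünwald et al. (2023) | Donsker-Varadhan, twice | Hölder's inequality | Once |
| This paper | Jensen's inequality, once | None | Once |

The earlier proofs were already elementary, and the gain here is in the structure of the argument. There is no variational formula to establish, no supremum over measures inside an expectation, and no pair of probabilistic statements to combine. ARC's four derivations, for two estimators under two assumptions, become two substitutions in Lemma 3.1. The model-specific estimates in their Sections 5 to 8 are a separate matter, which we have not revisited.

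## A Proofs

### A.1 Preliminary remarks

Since $x\log x\ge-1/e$, the negative part of $\log\frac{\mathrm d\mu}{\mathrm d\nu}$ is always $\mu$-integrable. The function itself is therefore $\mu$-integrable when $\mathcal K(\mu,\nu)<\infty$.

The identities in Theorems 4.2 and 4.3 are obtained as in ARC. By the definition of $\pi_\beta$,
$$\beta\rho(R)+\mathcal K(\rho,\pi)=\mathcal K(\rho,\pi_\beta)-\log\pi(e^{-\beta R}),$$
where both sides may be $+\infty$. Hence, up to additive constants that do not depend on $\mathcal A$, the bounds $\mathcal B_\lambda(\mathcal A)$ and $\overline{\mathcal B}_\lambda(\mathcal A)$ equal
$$\frac2\lambda\inf_{\rho\in\mathcal A}\mathcal K(\rho,\pi_{\lambda/2})\qquad\text{and}\qquad\frac2{\lambda-g}\inf_{\rho\in\mathcal A}\mathcal K(\rho,\pi_{(\lambda+g)/2}).$$
These infima vanish for $\mathcal A=\mathcal M_+^1(\Theta)$, which proves both identities.

### A.2 Proof of Lemma 3.1

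We may assume that $\rho(B)$, $\mathcal K(\rho,\pi)$ and $W$ are finite. Let $\mu$ be any probability measure with $\mathcal K(\mu,\hat\rho_\lambda)<\infty$, and let $p,q$ be the densities of $\mu,\rho$ with respect to $\pi$. Define, almost everywhere for $\mu$ and $\rho$ respectively,
$$
\begin{aligned}
U&=A-\lambda r_n-\log p\;=\;A-\log\frac{\mathrm d\mu}{\mathrm d\hat\rho_\lambda}+\log Z,\\
V&=\lambda r_n-B-\log q\;=\;\log\frac{\mathrm d\rho}{\mathrm d\hat\rho_\lambda}-B-2\log q-\log Z.
\end{aligned}
$$
In each rightmost expression, the first term has an integrable negative part and the others are integrable. We may therefore integrate term by term.

Toss a fair coin. On heads, return $U(\theta)$ with $\theta\sim\mu$. On tails, return $V(\theta)$ with $\theta\sim\rho$. The exponential of the result has mean
$$\tfrac12\mu(e^U)+\tfrac12\rho(e^V)=\tfrac12\int_{p>0}e^{A-\lambda r_n}\,\mathrm d\pi+\tfrac12\int_{q>0}e^{\lambda r_n-B}\,\mathrm d\pi\le W.$$
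By Jensen's inequality, $\frac12\mu(U)+\frac12\rho(V)\le\log W$. The terms $\log Z$ cancel, leaving
$$\mu(A)+\big[\mathcal K(\rho,\hat\rho_\lambda)-\mathcal K(\mu,\hat\rho_\lambda)\big]\le\rho(B)+2\mathcal K(\rho,\pi)+2\log W.$$
The choice $\mu=\hat\rho_\lambda$ shows that $\mathcal K(\rho,\hat\rho_\lambda)$ is finite. Since $\mathcal K(\tilde\rho_\lambda,\hat\rho_\lambda)\le\mathcal K(\rho,\hat\rho_\lambda)$, the choice $\mu=\tilde\rho_\lambda$ is then allowed, and it makes the bracket nonnegative. $\square$

### A.3 Proofs of Section 4

*Proof of Theorem 4.1.* We argue as in Germain et al. (2016). Put $h=\lambda(R-r_n)$. By (1) and Markov's inequality, $\pi(e^h)\le e^f/\varepsilon$ with probability at least $1-\varepsilon$. On this event, let $q=\mathrm d\rho/\mathrm d\pi$ and $U=h-\log q$, so that $\rho(e^U)\le e^f/\varepsilon$. Then $U$ has a $\rho$-integrable positive part, and Jensen's inequality gives $\rho(U)\le f+\log(1/\varepsilon)$. Integrating $\lambda r_n=\lambda R-\log q-U$ against $\rho$ gives the claim. $\square$

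*Proof of Theorem 4.2.* Take $A=B=\lambda R$ in Lemma 3.1. By (1), $\mathbb EW\le e^f$, so $W\le e^f/\varepsilon$ with probability at least $1-\varepsilon$. On this event, every $\rho\in\mathcal F$ satisfies
$$\lambda\tilde\rho_\lambda(R)\le\lambda\rho(R)+2\mathcal K(\rho,\pi)+2f+2\log(1/\varepsilon).$$
Divide by $\lambda$ and take the infimum. The event does not depend on $\mathcal F$, so it also covers $\hat\rho_\lambda$. $\square$

*Proof of Theorem 4.3.* In Lemma 3.1, take
$$A=(\lambda-g)\Delta+\lambda r_n(\overline\theta),\qquad B=(\lambda+g)\Delta+\lambda r_n(\overline\theta).$$
For each sample these are bounded below, as $|g|<\lambda$. The two exponents in $W$ are those of (2), so $\mathbb EW\le1$, and $W\le1/\varepsilon$ with probability at least $1-\varepsilon$. On this event, after cancelling $\lambda r_n(\overline\theta)$, every $\rho\in\mathcal F$ satisfies
$$(\lambda-g)\tilde\rho_\lambda(\Delta)\le(\lambda+g)\rho(\Delta)+2\mathcal K(\rho,\pi)+2\log(1/\varepsilon).$$
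Divide by $\lambda-g$ and take the infimum. The same event again covers $\hat\rho_\lambda$. $\square$

### A.4 Proofs of Section 5

In both examples, $n=1$, the label is $Y=0$, the loss is the absolute error, and the prior is uniform. The empirical risk of a nonnegative predictor is then its value at $X$.

*Proof of Proposition 5.1.* Choose $a$ with $\varepsilon<a<\min(1/2,\varepsilon/c)$, and let $X$ be Bernoulli with mean $a$. For $\lambda>1$, take the predictors $x$ and $2-\lambda^{-2}-x$, indexed by $1$ and $2$. Let $\mathcal F=\{\delta_1,\delta_2\}$ consist of the two point masses. Condition (1) holds with
$$f=\log\mathbb E\cosh[\lambda(X-a)]=\lambda(1-a)+\log(a/2)+o(1)\qquad(\lambda\to\infty).$$
When $X=1$, which has probability $a>\varepsilon$, the second predictor has the smaller empirical risk. Thus $\tilde\rho_\lambda=\delta_2$, and
$$\lambda[\tilde\rho_\lambda(R)-R(1)]=2\lambda(1-a)-1/\lambda.$$
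The modified theorem, with $\rho=\delta_1$, would bound this by
$$2[f+\log2+\log(c/\varepsilon)]=2\lambda(1-a)+2\log(ac/\varepsilon)+o(1).$$
Since $ac<\varepsilon$, this fails for large $\lambda$. $\square$

*Proof of Proposition 5.2.* Let $X$ be Bernoulli with mean $1/2$, and take the three predictors $1$, $4x$ and $5$. Then $\Delta=(0,1,4)$ and $\Delta-\Delta_n=(0,2-4X,0)$. With $g=\lambda/2$, condition (3) reads
$$2+\cosh(2\lambda)\le1+e^{\lambda/2}+e^{2\lambda},$$
which holds for every $\lambda>0$.

Take $\lambda=40$ and $\varepsilon=1/4$. With $\rho=\delta_1$ and $\log(2/\varepsilon)$ in the bound, the theorem would give, with probability at least $3/4$,
$$\hat\rho_\lambda(\Delta)\le\frac{2\log3+2\log8}{20}<\frac12.$$
But with probability $1/2$ we have $X=0$. Then $r_n=(1,0,5)$, and
$$\hat\rho_\lambda(\Delta)\ge\frac1{1+e^{-40}+e^{-200}}>\frac12.\qquad\square$$
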